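# On the Complexity of Globalized ASPIN – Optimal Rates without a Bounded or Continuous Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-linear Schwarz preconditioning is meant to hide strong local non-linearities from the global Newton iteration. Gross and Krause globalized the additively preconditioned inexact Newton (ASPIN) method by trust regions and proved that the gradients tend to zero. We change the globalization and strengthen this result. First, the gradients tend to zero without any condition on the global model. Second, their squared norms are summable if the coupling between the subdomains is Lipschitz, whatever the local non-linearities are. Third, if in addition the graph of the gradient has bounded curvature and the objective is weakly convex, a gradient of norm at most $\varepsilon$ is found in $O(\varepsilon^{-3/2})$ iterations, and the gradients converge quadratically at a non-degenerate minimizer. This covers objectives whose gradient is not locally Lipschitz. Both rates are optimal among deterministic methods with subdomain solves. Under the same assumptions, the original globalization can be arbitrarily slow.

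## 1. Introduction

On a parallel computer, work inside a subdomain is cheap compared with steps that involve all processors. A non-linear solver should therefore need few global steps, even if the problem is very non-linear inside the subdomains. We study this question for the problem

$$u\in\mathbb R^n:\quad J(u)=\min! \tag{1.1}$$

Throughout, $J:\mathbb R^n\to\mathbb R$ is continuously differentiable and bounded below. For iterates $u_i$ we write $g_i=\nabla J(u_i)$ and $D=J(u_0)-\inf J$.

The ASPIN method of Cai and Keyes [4] solves non-linear problems on the subdomains and recombines the results by a Newton step; see also [8]. Gross and Krause [13] embedded it in a trust-region method, called G-ASPIN. For a compact level set and bounded model Hessians they proved $\|g_i\|\to0$. Their analysis treats the local solves as a perturbation of the gradient, so it gives no rate and shows no benefit from these solves. For additive Schwarz iterations on convex semilinear elliptic problems, Park [18] obtained linear rates independent of the non-linearity.

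For non-convex problems, second-order methods find a gradient of norm $\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations if the Hessian is Lipschitz [15], and in $O(\varepsilon^{-(2+\nu)/(1+\nu)})$ iterations if it is $\nu$-Hölder [12]. Trust-region methods attain these bounds as well [14, 20]. Recent work relaxes the smoothness conditions [7, 9], or imposes them after a fixed non-linear transformation of the gradient [3].

Closest in structure to our method are algorithms for a smooth function plus a simple one, which alternate proximal steps with Newton-type steps [2, 17, 21]. In particular, Gfrerer [11] builds the Newton step from subspaces tangent to the graph of the subdifferential. These algorithms converge superlinearly near a regular solution. To our knowledge, their global guarantees for non-convex problems do not go beyond the $O(\varepsilon^{-2})$ bound of the proximal gradient method.

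We propose to apply the local solves after the trust-region step, as a corrector, and to test only the corrected point. The resulting method has the following properties.

* It gives $\|g_i\|\to0$ under weaker assumptions than those of [13] (Theorem 5.3).
* If the coupling between the subdomains has Lipschitz constant $L$, then $\sum_{i\ge1}\|g_i\|^2=O(\max\{\sigma_0,L\}D)$, where $\sigma_0$ is an input parameter (Theorem 5.4).
* If, moreover, $J$ is weakly convex and the *graph* of $\nabla J$ is a $C^{1,\nu}$ manifold with constant $M$, it needs
$$O\big(D\,M^{1/(1+\nu)}\,\varepsilon^{-(2+\nu)/(1+\nu)}\big)$$
iterations, up to an additive logarithm, and has local order $1+\nu$ (Theorems 5.6 and 5.7). It does not need to know $L$, $M$ or $\nu$.

The graph may be smooth where the gradient is not, because its tangent spaces may be vertical. For example, let $J(u)=f(u)+\sum_j|u^{(j)}|^p$ with $1<p\le3/2$, where $f$ has a bounded Lipschitz Hessian. Then $\nabla J$ is not locally Lipschitz, and we still obtain $O(\varepsilon^{-3/2})$. The only global problems to be solved are quadratic trust-region subproblems.

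Section 6 shows that both rates are optimal. It also shows that G-ASPIN admits no rate under these assumptions, so a change of the algorithm is necessary. Our bounds count global steps and parallel sweeps. They do not count the work inside a subdomain, which does depend on the local non-linearity.

## 2. The Decomposition and its Coupling

We partition the unknowns into $N$ groups, so that $\mathbb R^n=\mathcal S^1\times\dots\times\mathcal S^N$. Let $R^k:\mathbb R^n\to\mathcal S^k$ be the restriction and $I^k=(R^k)^T$ the prolongation. The norm $\|\cdot\|$ is Euclidean.

The *coupling defect* compares a simultaneous correction with the sum of its local parts:

$$K(w,z)=J(w+z)-J(w)-\sum_k\big[J(w+I^kR^kz)-J(w)\big]. \tag{2.1}$$

Its gradient with respect to $z$ is

$$\nabla K(w,z)=\nabla J(w+z)-\sum_kI^kR^k\nabla J(w+I^kR^kz). \tag{2.2}$$

Both are continuous and vanish for $z=0$. Neither changes if a function $\sum_k\phi_k(R^ku)$ is added to $J$.

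## 3. ASPIN and its Trust-Region Globalization

Given a point $w$, ASPIN computes critical points $z^k$ of local objective functions and sets $g^{\rm ASPIN}=-\sum_kI^kz^k$. Its step $s$ solves

$$Bs=-C\,g^{\rm ASPIN}, \tag{3.1}$$

where $B$ approximates the Hessian and $C^{-1}$ is the additive Schwarz preconditioner.

G-ASPIN approximately minimizes $\langle\tilde g_i,s\rangle+\frac12\langle s,B_is\rangle$ over $\|s\|\le\Delta_i^G$. The vector $\tilde g_i$ is derived from $Cg^{\rm ASPIN}$, and a second radius keeps it close to $g_i$. Every accepted step satisfies

$$J(u_i)-J(u_{i+1})\ge\eta\beta_1\|\tilde g_i\|\min\{\|\tilde g_i\|,\Delta_i^G\}\ge\eta\beta_2\|g_i\|\min\{\|g_i\|,\Delta_i^G\} \tag{3.2}$$

with fixed positive constants $\eta,\beta_1,\beta_2$. After a rejection, $u_{i+1}=u_i$. In each iteration $\Delta_i^G$ is multiplied by $\gamma_1\in(0,1)$, by $1$, or by $\gamma_2>1$. The main theorem of [13] states that $\|g_i\|\to0$ if the $B_i$ are bounded and the level set $\mathcal L=\{u:J(u)\le J(u_0)\}$ is compact.

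We now list our assumptions. Each result names those that it uses.

* **(A1)** $\nabla J$ is uniformly continuous on $\mathcal L$.
* **(A2)** There is $L\ge0$ with $\|\nabla K(w,z)\|\le L\|z\|$ for all $w,z$.

Assumption (A1) holds if $\mathcal L$ is compact. Fix $\sigma_0>0$, which will be an input of the algorithm, and put

$$\ell=\max\{\sigma_0,8L\},\qquad\Gamma=\{(u,\nabla J(u)):u\in\mathbb R^n\},\qquad|(x,y)|^2=\|x\|^2+\ell^{-2}\|y\|^2 .$$

Distances in $\mathbb R^n\times\mathbb R^n$ refer to this norm.

* **(A3)** $\Gamma$ is an $n$-dimensional $C^1$ submanifold, and there are $M>0$ and $\nu\in(0,1]$ such that its tangent spaces $T_a$ satisfy
$$\ell\operatorname{dist}(b-a,T_a)\le M|b-a|^{1+\nu}\qquad\text{for all }a,b\in\Gamma .$$
* **(A4)** If $u\in\mathcal L$ and $(x,y)\in T_{(u,\nabla J(u))}$, then $\langle x,y\rangle\ge-\frac{\sigma_0}4\|x\|^2$.

For $\nu=1$, (A3) is Federer's criterion for positive reach [10]. If $\nabla^2J$ is $\nu$-Hölder with constant $M$, Taylor's formula gives (A3) for every $\ell$. Tangent vectors are limits of scaled secants, so (A4) holds if $J+\frac{\sigma_0}8\|\cdot\|^2$ is convex.

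## 4. A Predictor-Corrector ASPIN Framework

### 4.1. The Local Solution Phase

A *sweep* takes an iterate $u$, a global step $d$ and a shift $\sigma>0$. At the predictor $w=u+d$ it forms the local objective functions

$$H^k(y)=J(w+I^ky)+\tfrac\sigma2\|y\|^2,\qquad y\in\mathcal S^k .$$

It then computes, in parallel, corrections $z^k$ with

$$H^k(z^k)\le H^k(-R^kd),\qquad\|\nabla H^k(z^k)\|\le\tfrac\sigma4\|z^k\|. \tag{4.1}$$

Relative stopping rules of this kind are used in [1]. We take $z^k=0$ whenever this satisfies (4.1).

Otherwise we run a monotone, globally convergent method on the coercive function $H^k$, starting from $-R^kd$. A subsequence of its iterates tends to a critical point $y$ with $H^k(y)\le H^k(-R^kd)$. Then $y\ne0$, so (4.1) holds after finitely many steps. No global minimization is needed.

Let $z=\sum_kI^kz^k$ and $v=w+z$. The sweep is *successful* if

$$\|\nabla J(v)+\sigma z\|\le\tfrac\sigma2\|z\|,\qquad J(v)+\tfrac\sigma4\|z\|^2\le J(u)+\sigma\|d\|^2. \tag{4.2}$$

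The first inequality implies

$$\tfrac\sigma2\|z\|\le\|\nabla J(v)\|\le\tfrac{3\sigma}2\|z\|,\qquad\langle\nabla J(v),z\rangle\le-\tfrac\sigma2\|z\|^2. \tag{4.3}$$

The procedure $\operatorname{Relax}(u,d)$ performs sweeps and doubles $\sigma$ after each failure. It returns the correction $z$ of the first successful sweep. The shift is kept from one call to the next.

### 4.2. Acceptance Test and Trust-Region Update

The acceptance test uses the gradient at the new point, an idea of Hamad and Hinder [14].

> **Algorithm 1.** Input: $u_0\in\mathbb R^n$, $\Delta_0>0$, $\sigma=\sigma_0>0$, $\eta\in(0,\frac1{500}]$.
>
> For $i=0,1,\dots$, as long as $g_i\ne0$:
>
> 1. Choose a global step $d_i$ with $\|d_i\|\le\Delta_i$.
> 2. Set $z_i=\operatorname{Relax}(u_i,d_i)$, $v_i=u_i+d_i+z_i$ and $h_i=\nabla J(v_i)$.
> 3. If $J(u_i)-J(v_i)\ge\eta\|h_i\|(\|d_i\|+\|z_i\|)$, accept the trial point: set $u_{i+1}=v_i$ and $t_i=\|d_i\|+\|z_i\|$.
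> 4. Otherwise set $z_i'=\operatorname{Relax}(u_i,0)$, $u_{i+1}=u_i+z_i'$ and $t_i=\|z_i'\|$.
> 5. Set $\Delta_{i+1}=\max\{\Delta_i/2,\,2t_i\}$.

We write $\sigma_i$ for the shift at the start of iteration $i$. Statements about limits refer to runs that do not stop at a critical point.

In Theorems 5.3 and 5.4 the step $d_i$ is arbitrary. For instance, it may come from the G-ASPIN model of any overlapping decomposition, with no restriction on $\tilde g_i$ or $B_i$.

**Remark 4.1.** The predictors follow an ASPIN iteration. Let $J\in C^2$, let $u_i=w+z$ come from a sweep with exact local solves, and let $d_i=-B^{-1}g_i$ with $B=\nabla^2J(u_i)$. Let $C$ be the block diagonal part of $B+\sigma I$. Since $g_i=-\sigma z+\nabla K(w,z)$, the step $s=z+d_i$ from $w$ to the next predictor satisfies

$$Bs=-Cg^{\rm ASPIN}+\big[(B+\sigma I-C)z-\nabla K(w,z)\big].$$

The bracket is $o(\|z\|)$. It vanishes if $J$ is a quadratic plus $\sum_k\phi_k(R^ku)$, and we then recover (3.1) for the local functions $H^k$.

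### 4.3. The Tangent Model

For the faster rate we need a quadratic model even where $J$ has no Hessian. The next lemma provides one, together with a substitute for Taylor's formula. For $a=(u,g)$ and $b=(v,h)$ in $\Gamma$, let

$$\tau(a,b)=J(v)-J(u)-\tfrac12\langle g+h,v-u\rangle$$

be the error of the trapezoidal rule. Put $\Omega((x,y),(x',y'))=\langle x,y'\rangle-\langle x',y\rangle$, so that $|\Omega(\xi,\xi')|\le\ell|\xi||\xi'|$. Generalized Hessians of the form (4.4) are known from [19, 11].

**Lemma 4.2.** *Let (A3) hold.*

*(a) If $a,b\in\Gamma$ and $M|b-a|^\nu\le\ell/10$, then $|\tau(a,b)|\le2M|b-a|^{2+\nu}$.*

*(b) For $a=(u,\nabla J(u))$, the form $\Omega$ vanishes on $T_a\times T_a$. There are a subspace $V(u)\subseteq\mathbb R^n$ and a symmetric operator $B(u)$ on $V(u)$ with*

$$T_a=\{(x,B(u)x+q):x\in V(u),\ q\in V(u)^\perp\}. \tag{4.4}$$

*Proof.* Expanding the definitions gives, for $a,b,c\in\Gamma$,

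$$\tau(a,b)-\tau(a,c)-\tau(c,b)=\tfrac12\Omega(b-a,c-a). \tag{4.5}$$

(a) Let $r=|b-a|$, $\kappa=M/\ell$ and $m=(a+b)/2$. Let $c$ be a point of the closed set $\Gamma$ nearest to $m$. Then $|m-c|\le r/2$, so $|a-c|\le r$ and $|b-c|\le r$. Since $m-c$ is orthogonal to $T_c$,

$$|m-c|=\operatorname{dist}(m-c,T_c)\le\tfrac12\operatorname{dist}(a-c,T_c)+\tfrac12\operatorname{dist}(b-c,T_c)\le\kappa r^{1+\nu}.$$

Hence $|a-c|$ and $|b-c|$ are at most $r(\frac12+\kappa r^\nu)\le0.6\,r$. The right-hand side of (4.5) equals $\frac12\Omega(b-a,c-m)$, so its modulus is at most $\frac12Mr^{2+\nu}$.

Repeat this subdivision on both new pairs, and so on. After $j$ rounds we have a polygon from $a$ to $b$ with vertices on $\Gamma$ and $2^j$ edges of length at most $0.6^jr$. Its total length is at most

$$r\prod_{l\ge0}\big(1+2\kappa(0.6^lr)^\nu\big)<\infty .$$

So all polygons lie in one bounded set. Since $\nabla J$ is uniformly continuous on bounded sets, $\tau(a',b')=o(|b'-a'|)$ uniformly over the edges. The sum of $\tau$ over the edges therefore tends to zero as $j\to\infty$, and

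$$|\tau(a,b)|\le\sum_{j\ge0}2^j\cdot\tfrac12M(0.6^jr)^{2+\nu}\le\tfrac12Mr^{2+\nu}\sum_{j\ge0}0.72^j\le2Mr^{2+\nu}.$$

(b) Take curves $b(t)$ and $c(t)$ in $\Gamma$ starting at $a$ with velocities $\xi,\xi'\in T_a$. By (a) and (4.5), $\Omega(b(t)-a,c(t)-a)=O(t^{2+\nu})$. Thus $\Omega(\xi,\xi')=0$.

Let $V$ be the projection of $T_a$ onto the first factor. The space $\{q:(0,q)\in T_a\}$ is orthogonal to $V$ and has dimension $n-\dim V$, so it equals $V^\perp$. For each $x\in V$ there is thus a unique $Bx\in V$ with $(x,Bx)\in T_a$. The map $B$ is linear, and it is symmetric because $\Omega$ vanishes on $T_a$. ∎

Where $\nabla J$ is differentiable, $V(u)=\mathbb R^n$ and $B(u)=\nabla^2J(u)$. We call $d_i$ a *tangent step* if it minimizes

$$\langle g_i,d\rangle+\tfrac12\langle d,B(u_i)d\rangle\qquad\text{over }d\in V(u_i),\ \|d\|\le\Delta_i .$$

Let $\Pi$ be the orthogonal projection onto $V(u_i)$. By [16, Theorem 4.1] there is $\lambda_i\ge0$ with $(B(u_i)+\lambda_iI)d_i=-\Pi g_i$, $B(u_i)+\lambda_iI\succeq0$ and $\lambda_i(\Delta_i-\|d_i\|)=0$. Consequently,

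$$(d_i,-\lambda_id_i-g_i)\in T_{(u_i,g_i)},\qquad\langle g_i,d_i\rangle\le0. \tag{4.6}$$

## 5. Convergence of the Predictor-Corrector Strategy

### 5.1. Arbitrary Global Steps

We first show that the algorithm is well defined and that the shift is governed by the coupling alone.

**Lemma 5.1.**

*(a) Consider a sequence of sweeps with $u\to\bar u$, $d\to\bar d$ and $\sigma\to\infty$. If $\nabla J(\bar u+\bar d)\ne0$, all but finitely many of them are successful.*

*(b) Every call of $\operatorname{Relax}$ in Algorithm 1 terminates.*

*(c) Under (A2), the shift never exceeds $\ell$, and the first $m$ iterations use at most $2m+\log_2(\ell/\sigma_0)$ sweeps.*

*Proof.* By (2.2), $\nabla J(v)+\sigma z=\sum_kI^k\nabla H^k(z^k)+\nabla K(w,z)$. Summing the first inequality of (4.1) over $k$ and using (2.1) gives

$$J(v)-K(w,z)+\tfrac\sigma2\|z\|^2\le J(u)-K(w,-d)+\tfrac\sigma2\|d\|^2 .$$

So a sweep is successful whenever

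$$\|\nabla K(w,z)\|\le\tfrac\sigma4\|z\|,\qquad|K(w,z)|+|K(w,-d)|\le\tfrac\sigma4\big(\|z\|^2+\|d\|^2\big). \tag{5.1}$$

(a) Since $J$ is bounded below, the first inequality of (4.1) gives $\|z^k\|^2\le\|R^kd\|^2+O(1/\sigma)$. Thus $z$ is bounded. The second inequality gives

$$\tfrac34\sigma\|z^k\|\le\|R^k\nabla J(w+I^kz^k)\|\le\tfrac54\sigma\|z^k\| .$$

Hence $z\to0$ and $\liminf\sigma\|z\|\ge\frac45\|\nabla J(\bar u+\bar d)\|>0$.

By continuity, $\nabla K(w,z)=o(1)=o(\sigma\|z\|)$ and $K(w,z)=o(\|z\|)=o(\sigma\|z\|^2)$. If $\bar d=0$, then $K(w,-d)=o(\|d\|)=o(\sigma\|z\|\|d\|)$. If $\bar d\ne0$, then $K(w,-d)=O(1)=o(\sigma\|d\|^2)$. In both cases (5.1) eventually holds.

(b) If $\nabla J(u+d)\ne0$, apply (a). Otherwise $d\ne0$, because $\nabla J(u)\ne0$. For large $\sigma$ the choice $z=0$ then satisfies (4.1), so it is taken, and it satisfies (4.2).

(c) Integrating (A2) gives $|K(w,y)|\le\frac L2\|y\|^2$. So (5.1) holds for $\sigma\ge4L$, and the shift is doubled only while $\sigma<4L$. Each iteration has at most two successful sweeps. ∎

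The next lemma shows that every iteration makes progress, whether or not its trial point is accepted.

**Lemma 5.2.** *If $\|z_i\|\ge4\|d_i\|$, then $v_i$ is accepted and $J(u_i)-J(u_{i+1})\ge\frac3{16}\sigma_0\|z_i\|^2$. If $v_i$ is rejected, this inequality holds with $z_i'$ in place of $z_i$. In every iteration,*

$$J(u_i)-J(u_{i+1})\ge\eta\|g_{i+1}\|t_i,\qquad\|g_{i+1}\|\le\tfrac32\sigma_{i+1}t_i\le\tfrac34\sigma_{i+1}\Delta_{i+1}. \tag{5.2}$$

*Proof.* For a successful sweep with $\|z\|\ge4\|d\|$, (4.2) and (4.3) give

$$J(u)-J(v)\ge\tfrac3{16}\sigma\|z\|^2\ge\tfrac1{10}\|\nabla J(v)\|(\|d\|+\|z\|).$$

This applies in particular to Step 4, where $d=0$. The remaining claims follow from the test in Step 3, from (4.3), and from Step 5. ∎

**Theorem 5.3.** *Let (A1) hold. For arbitrary global steps, Algorithm 1 satisfies*

$$\lim_{i\to\infty}\|g_i\|=0 .$$

*Proof.* Suppose that $\liminf\|g_i\|>0$. Then $\sum_it_i<\infty$ by (5.2). Since $\|u_{i+1}-u_i\|\le t_i$, the iterates converge to a point that is not critical. Step 5 gives $\Delta_i\to0$, so $d_i\to0$. If the shift were unbounded, the failed sweeps would form a sequence contradicting Lemma 5.1(a). So it is bounded, and (5.2) gives $g_i\to0$, a contradiction. Thus $\liminf\|g_i\|=0$.

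We pass to the limit by a variant of the classical argument, cf. [6]. Fix $\varepsilon>0$. For large $i$ with $\|g_i\|>\varepsilon$, let $j<i$ be the last index with $\|g_j\|\le\varepsilon$. Then $j\to\infty$ as $i\to\infty$, and by (5.2)

$$\|u_i-u_j\|\le\sum_{l=j}^{i-1}t_l\le\frac{J(u_j)-J(u_i)}{\eta\varepsilon}\to0 .$$

By (A1), $\limsup\|g_i\|\le\varepsilon$. ∎

**Theorem 5.4.** *Let (A2) hold. For arbitrary global steps, Algorithm 1 satisfies*

$$\sum_{i\ge1}\|g_i\|^2\le\frac{3\ell D}{2\eta}.$$

*In particular, at most $\frac{3\ell D}{2\eta}\varepsilon^{-2}$ indices $i\ge1$ have $\|g_i\|>\varepsilon$.*

*Proof.* Lemma 5.1(c) and (5.2) give

$$\|g_{i+1}\|^2\le\frac{3\ell}{2\eta}\big(J(u_i)-J(u_{i+1})\big). \tag{5.3}$$

Sum over $i$. ∎

### 5.2. Tangent Steps

Under (A3), the quadratic model may be a poor approximation of $J$ at the predictor. The following lemma shows that one successful sweep repairs this: the corrected point has a small gradient, or else the trust region grows. Put

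$$r_i=\|d_i\|+\|z_i\|+\ell^{-1}\big(\|g_i\|+\|h_i\|\big).$$

By (4.3), (5.2) and $\sigma\le\ell$, we have for $i\ge1$

$$\|z_i\|\le4\Delta_i\quad\Longrightarrow\quad r_i\le\big(1+4+\tfrac34+6\big)\Delta_i\le12\Delta_i. \tag{5.4}$$

**Lemma 5.5.** *Let (A2)–(A4) hold, let $i\ge1$, and let $d_i$ be a tangent step. If*

$$\|h_i\|>2500\,Mr_i^{1+\nu}, \tag{5.5}$$

*then $\|d_i\|=\Delta_i$ and $v_i$ is accepted. In particular, $\Delta_{i+1}\ge2\Delta_i$.*

*Proof.* We drop the index $i$. Let $\sigma\in[\sigma_i,\ell]$ be the shift of the sweep that produced $z$. Put $a=(u,g)$, $b=(v,h)$ and $\delta=Mr^{1+\nu}$. Since $|b-a|\le r$, (A3) provides $e,e'$ with

$$(d+z-e,\ h-g-e')\in T_a,\qquad\sigma\|e\|\le\delta,\qquad\|e'\|\le\delta. \tag{5.6}$$

*1. The constraint is active.* Let $\zeta=z-e$. Subtracting (4.6) from (5.6) gives $(\zeta,h+\lambda d-e')\in T_a$. By (4.2),

$$\|h+\sigma\zeta\|\le\tfrac\sigma2\|z\|+\delta\le\tfrac\sigma2\|\zeta\|+\tfrac32\delta .$$

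Thus (A4) yields

$$-\tfrac\sigma4\|\zeta\|^2\le\langle\zeta,h+\lambda d-e'\rangle\le-\tfrac\sigma2\|\zeta\|^2+\|\zeta\|\big(\lambda\|d\|+\tfrac52\delta\big).$$

Hence $\sigma\|z\|\le\sigma\|\zeta\|+\delta\le4\lambda\|d\|+11\delta$, and (4.3) gives $\|h\|\le6\lambda\|d\|+17\delta$. By (5.5), $\lambda>0$, and therefore

$$\|d\|=\Delta,\qquad\lambda\Delta\ge\|h\|/12. \tag{5.7}$$

If $\|z\|\ge4\Delta$, Lemma 5.2 finishes the proof. So assume $\|z\|<4\Delta$.

*2. The multiplier is at most $\sigma$.* By (5.2), $\|g\|\le\frac34\sigma\Delta$. Applying (A4) to (4.6) gives

$$\lambda\Delta^2\le\|g\|\Delta+\tfrac\sigma4\Delta^2\le\sigma\Delta^2 .$$

*3. The objective decreases.* The form $\Omega$ vanishes on the two tangent vectors in (4.6) and (5.6), that is,

$$\langle d+z-e,-\lambda d-g\rangle=\langle d,h-g-e'\rangle .$$

Rearranging gives

$$\langle g+h,d+z\rangle=\langle g,d\rangle-\lambda\Delta^2+\langle h-\lambda d,z\rangle+\langle e,\lambda d+g\rangle+\langle e',d\rangle .$$

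The first term is non-positive. By (4.3) and $\lambda\le\sigma$, the third is at most

$$-\tfrac\sigma2\|z\|^2+\lambda\Delta\|z\|\le\frac{\lambda^2\Delta^2}{2\sigma}\le\tfrac12\lambda\Delta^2 .$$

The last two terms add up to at most $\frac74\delta\Delta+\delta\Delta$. Hence

$$\langle g+h,v-u\rangle\le-\tfrac12\lambda\Delta^2+3\delta\Delta .$$

From (5.5) and $\|h\|\le\ell r$ we get $Mr^\nu<\ell/2500$. So Lemma 4.2(a) applies, and with (5.4) it gives $|\tau(a,b)|\le2\delta r\le24\delta\Delta$. Using (5.7) and (5.5),

$$J(u)-J(v)\ge\tfrac14\lambda\Delta^2-26\delta\Delta\ge\Big(\frac1{48}-\frac{26}{2500}\Big)\|h\|\Delta\ge\frac{\|h\|\Delta}{96}.$$

Since $\|d\|+\|z\|\le5\Delta$ and $\eta\le\frac1{500}$, the trial point is accepted. ∎

We can now prove the main result. It bounds the number of iterations until an iterate or a trial point has a small gradient.

**Theorem 5.6.** *Let (A2)–(A4) hold and let Algorithm 1 use tangent steps. For $\varepsilon>0$ put $\bar\Delta=\frac1{12}\big(\frac{\varepsilon}{2500M}\big)^{1/(1+\nu)}$. If $\min\{\|h_i\|,\|g_{i+1}\|\}>\varepsilon$ for $i=0,\dots,m-1$, then*

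$$m\le\frac{96D}{\eta}\,(2500M)^{\frac1{1+\nu}}\,\varepsilon^{-\frac{2+\nu}{1+\nu}}+\Big|\log_2\frac{\Delta_0}{\bar\Delta}\Big|+4 .$$

*Proof.* By (5.2), $\sum_{i<m}t_i\le D/(\eta\varepsilon)$. We claim that

$$1\le i<m,\quad\Delta_i\le\bar\Delta\qquad\Longrightarrow\qquad\Delta_{i+1}\ge2\Delta_i. \tag{5.8}$$

If $\|z_i\|\ge4\Delta_i$, this follows from Lemma 5.2. Otherwise (5.4) gives $2500Mr_i^{1+\nu}\le\varepsilon<\|h_i\|$, and Lemma 5.5 applies.

Let $i_0$ be the first index in $\{1,\dots,m-1\}$ with $\Delta_{i_0}>\bar\Delta$, and let $i_0=m$ if there is none. Write $\log_2^+=\max\{\log_2,0\}$. From $\Delta_1\ge\Delta_0/2$ and (5.8) we get $i_0\le3+\log_2^+(\bar\Delta/\Delta_0)$. By (5.8) and induction, $\Delta_{i+1}>\bar\Delta/2$ for $i_0\le i<m$.

Put $p_i=\log_2^+(2\Delta_i/\bar\Delta)$. Step 5 leaves two cases.

* If $\Delta_{i+1}=\Delta_i/2$, then $p_{i+1}\le p_i$. For $i_0\le i<m$ we even have $p_{i+1}=p_i-1$.
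* If $\Delta_{i+1}=2t_i$, then $p_{i+1}\le4t_i/\bar\Delta$. For $i_0\le i<m$ we also have $4t_i/\bar\Delta>1$.

In both cases $p_{i+1}\le p_i+8t_i/\bar\Delta$ for $i<i_0$, and $p_{i+1}\le p_i-1+8t_i/\bar\Delta$ for $i_0\le i<m$. Summing and using $p_m\ge0$ gives

$$m\le i_0+p_0+\frac{8D}{\eta\varepsilon\bar\Delta}.$$

Finally, $p_0\le1+\log_2^+(\Delta_0/\bar\Delta)$. ∎

The same lemma yields the local order of convergence.

**Theorem 5.7.** *Let (A2)–(A4) hold and let Algorithm 1 use tangent steps. Suppose that $J$ is strongly convex near an accumulation point $u_*$ of the iterates. Then $u_i\to u_*$, we have $\|d_i\|<\Delta_i$ for large $i$, and*

$$\|g_{i+1}\|=O(\|g_i\|^{1+\nu}).$$

*If $\nabla J$ is Lipschitz near $u_*$, all but finitely many trial points are accepted.*

*Proof.* By Theorem 5.4, $g_i\to0$ and $\nabla J(u_*)=0$. The numbers $\varphi_i=J(u_i)-J(u_*)$ decrease to zero. Let $J$ be $\mu$-strongly convex on an open ball $U$ around $u_*$. For $u\in U$ we have $B(u)\succeq\mu I$ and

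$$\tfrac\mu2\|u-u_*\|^2\le J(u)-J(u_*)\le\tfrac1{2\mu}\|\nabla J(u)\|^2. \tag{5.9}$$

Let $u_i\in U$. Then $\|d_i\|\le\|g_i\|/\mu$. By Lemma 5.2 and (5.9), the corrections $z_i$ and $z_i'$ are $O(\|g_i\|)$, and hence so are $t_i$ and $r_i$. For large $i$, therefore, $u_i\in U$ implies $v_i,u_{i+1}\in U$. It follows that $u_i\to u_*$, $t_i\to0$ and $\Delta_i\to0$.

We next show that $\|g_{i+1}\|=O(\|h_i\|)$. This is clear if $v_i$ is accepted. If it is rejected, then

$$\varphi_i<J(v_i)-J(u_*)+\eta\|h_i\|\big(\|u_i-u_*\|+\|v_i-u_*\|+2\|z_i\|\big)=O\big(\|h_i\|^2+\|h_i\|\sqrt{\varphi_i}\big)$$

by (5.9) and (4.3). Hence $\varphi_i=O(\|h_i\|^2)$, and (5.3) gives the claim.

Call an index *fast* if (5.5) fails. For large fast $i$, both $\|h_i\|$ and $\|g_{i+1}\|$ are $O(\|g_i\|^{1+\nu})$. Since $\Delta_i\to0$, Lemma 5.5 shows that there are infinitely many fast indices. If $i$ is fast and large enough, (5.2) gives

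$$\|d_{i+1}\|\le\frac{\|g_{i+1}\|}\mu<\frac{2\|g_i\|}{3\ell}\le\frac{\Delta_i}2\le\Delta_{i+1}.$$

By Lemma 5.5, $i+1$ is then fast as well. So all large indices are fast.

If $\nabla J$ is Lipschitz near $u_*$, then $\|g_i\|^2=O(\varphi_i)$. A rejection would give $\|g_i\|=O(\|h_i\|)=O(\|g_i\|^{1+\nu})$, which is impossible for large $i$. ∎

**Remark 5.8.** Suppose that $B(u)\succeq-C_BI$ on $\mathcal L$ with an unknown constant $C_B$. In place of (A4), one may double $\sigma$ at the start of each iteration until $B(u_i)\succeq-\frac\sigma4I$. The proofs of Theorems 5.4, 5.6 and 5.7 then remain valid with $\ell=\max\{\sigma_0,8L,8C_B\}$ throughout.

## 6. Examples and Lower Bounds

### 6.1. Semilinear Energies

**Proposition 6.1.** *Let $J(u)=f(u)+\sum_{j=1}^n\phi_j(u^{(j)})$. Suppose that $\|\nabla^2f\|\le L_f$, that $\nabla^2f\succeq-\frac{\sigma_0}4I$, and that $\nabla^2f$ is $M_f$-Lipschitz. Put $L=2L_f$. Suppose that each $\phi_j\in C^1(\mathbb R)$ is convex, and that the graph of $\phi_j'/\ell$ has a unit tangent which is $(M_\phi/\ell)$-Lipschitz in arc length. Then (A2)–(A4) hold for every partition, with $\nu=1$ and $M=8M_\phi+2M_f$.*

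*Proof.* The $\phi_j$ cancel in (2.2). Subtracting $\nabla f(w)$ from both remaining terms gives (A2). Weak convexity gives (A4) once (A3) is known.

On a monotone plane curve, an arc is at most $\sqrt2$ times as long as its chord. The distance of one endpoint from the tangent line at the other is thus at most $M_\phi/\ell$ times the squared chord. Summing squares over $j$ shows that the product $\Gamma_0$ of the graphs of the $\phi_j'$ satisfies (A3) with constant $M_\phi$.

Now $\Gamma=S(\Gamma_0)$ for the diffeomorphism $S(x,y)=(x,y+\nabla f(x))$. Both $S$ and $S^{-1}$ are $2$-Lipschitz, because $L_f\le\ell$. Taylor's formula for $S$ gives, for $a,b\in\Gamma_0$,

$$\ell\operatorname{dist}(Sb-Sa,T_{Sa})\le\big(2M_\phi+\tfrac12M_f\big)|b-a|^2\le(8M_\phi+2M_f)|Sb-Sa|^2 .\qquad∎$$

Where $\phi$ is three times differentiable, the curvature condition reads

$$|\phi'''|\le M_\phi\big(1+(\phi''/\ell)^2\big)^{3/2}.$$

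It holds for $\phi(t)=e^{t^2}$, and for $\phi(t)=|t|^p$ with $1<p\le3/2$ or $p\ge3$. For $\phi(t)=ce^t$ it holds with $M_\phi=\ell$, however large $c>0$ is.

Assumption (A2) is not limited to such sums. On $\mathbb R\times\mathbb R$, the function $J(u)=\|u\|^2\log\|u\|$ has a mixed derivative bounded by $1$ away from the origin, and (A2) holds with $L=1$. But $\partial_1J(t,1)-\partial_1J(t,0)=t\log(1+t^{-2})$ is not Lipschitz. So $J$ is not a separable function plus one with a Lipschitz gradient.

### 6.2. Slow Convergence of G-ASPIN

**Proposition 6.2.** *Let $(\varepsilon_i)$ decrease strictly to zero. There is a convex, coercive $J$ with $n=N=1$ that satisfies (A1)–(A4) with $L=0$ and $\nu=1$, and has the following properties for any fixed parameters of G-ASPIN.*

*(a) Every run of G-ASPIN that never lands exactly on the minimizer has $\min_{j\le i}|g_j|\ge\varepsilon_i$ for infinitely many $i$.*

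*(b) Suppose that $|B_i|\le C_B$ and that the steps minimize the model. Then, for all but countably many $u_0$ near the minimizer, no run lands on it.*

*Proof.* Choose $\chi\in C^2(\mathbb R)$ with $\chi(0)=\chi'(0)=0$, such that $\chi''$ is odd, non-decreasing and bounded by $1$, and $\chi''(\varepsilon_i)=e^{-i^2}$. Then $\chi$ is an odd increasing bijection, $|\chi(y)|\le y^2/2$, and $\chi(\varepsilon_i)\le e^{-i^2}$ for large $i$.

Define $J$ by $J(0)=0$ and $J'=\chi^{-1}$. It is even, strictly convex and coercive. Since $\Gamma=\{(\chi(y),y):y\in\mathbb R\}$, (A3) holds with $M=\ell^3/2$. The other assumptions are immediate. Along any run $J(u_i)$ is non-increasing, and hence so is $|g_i|$.

(a) If only finitely many steps are accepted, $g_i$ is eventually a non-zero constant. Otherwise put $c=\eta\beta_2$ and consider an accepted step. By (3.2) and $0\le J(u)\le|J'(u)||u|$,

$$c\min\{|g_i|,\Delta_i^G\}\le|u_i|\le g_i^2/2 .$$

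If $|g_i|<2c$, the minimum must be $\Delta_i^G$, so

$$c\gamma_1^i\Delta_0^G\le c\Delta_i^G\le\chi(|g_i|)\le g_i^2/2. \tag{6.1}$$

For large $i$ we have $2c\ge\varepsilon_i$ and $c\gamma_1^i\Delta_0^G\ge\chi(\varepsilon_i)$. Thus $|g_i|\ge\varepsilon_i$ at every late accepted step.

(b) If $|u_0|$ is small, then (3.2) and (6.1) give $|\tilde g_i|\ge(\beta_2/\beta_1)|g_i|>C_B\Delta_i^G$ at every accepted step with $g_i\ne0$. The model is then strictly monotone on the trust region, and the step is $\pm\Delta_i^G$. So a run can reach $0$ only if $u_0$ lies in the countable additive group generated by the numbers $\gamma_1^j\gamma_2^l\Delta_0^G$, with integers $j,l\ge0$. ∎

### 6.3. Optimality of the Rates

Let $X(w)=\bigcup_k(w+I^k\mathcal S^k)$. A *subdomain method* is a deterministic rule that starts at $w_1=0$ and chooses each query $w_{t+1}$ from the answers to $w_1,\dots,w_t$. The answer to $w$ may be any information that is the same for all functions agreeing with $J$ near $X(w)$. This includes global minimizers of the local problems and derivatives of every order at these minimizers. A sweep of Algorithm 1, together with the evaluations at $v$, uses two queries.

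We adapt the chain construction of Carmon, Duchi, Hinder and Sidford [5]. To resist subdomain solves, each link is switched on by two predecessors, one in each subdomain.

**Theorem 6.3.** *There is an absolute constant $c>0$ with the following property. Let $L,M,D,\varepsilon>0$ and $\nu\in(0,1]$, and let $m\ge1$ be an integer with*

$$m\le cD\min\Big\{L\varepsilon^{-2},\ M^{\frac1{1+\nu}}\varepsilon^{-\frac{2+\nu}{1+\nu}}\Big\}.$$

*For every subdomain method on $\mathbb R^{2m}\times\mathbb R^{2m}$ there is a coercive $J\in C^\infty$ with $J(0)-\inf J\le D$ that satisfies (A1)–(A4) with $\sigma_0=2L$, and has $\|\nabla J\|>\varepsilon$ on $X(w_1)\cup\dots\cup X(w_m)$.*

*Proof.* Let $\theta$ be smooth and non-decreasing, with $\theta=0$ on $(-\infty,\frac12]$ and $\theta=1$ on $[1,\infty)$. Let $\Phi(t)=2\pi+4\arctan t$. Then $0<\Phi<4\pi$, $\Phi'>0$, and $\Phi'\ge2$ on $[-1,1]$.

Take orthonormal vectors $a_1,\dots,a_{2m}$, those with odd index in the first subdomain and those with even index in the second. For $r>0$ put $x_j=\langle a_j,u\rangle/r$ and $x_{-1}=x_0=1$, and define

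$$J(u)=\frac\varepsilon r\|u\|^2-2\varepsilon r\sum_{j=1}^{2m}\theta(x_{j-2})\theta(x_{j-1})\Phi(x_j). \tag{6.2}$$

*1. The assumptions.* Each summand depends on at most three consecutive variables and has bounded second and third derivatives. So there is an absolute constant $c_1\ge1$ such that $\|\nabla^2J\|\le c_1\varepsilon/r$ and $\nabla^2J$ is $\nu$-Hölder with constant $c_1\varepsilon/r^{1+\nu}$. Choose

$$r=2c_1\max\big\{\varepsilon/L,\ (\varepsilon/M)^{1/(1+\nu)}\big\}.$$

Then $\|\nabla^2J\|\le L/2$ and the Hölder constant is at most $M$. This gives (A1)–(A4). Moreover, $J$ is coercive, and $J(0)-\inf J\le16\pi m\varepsilon r\le D$ for $c=1/(32\pi c_1)$.

*2. The gradient.* Suppose that $x_j<1$ for some $j\ge1$, and let $j$ be the first such index. All factors in the sum (6.2) are non-negative and non-decreasing, so

$$\langle a_j,\nabla J(u)\rangle\le2\varepsilon\big(x_j-\Phi'(x_j)\big)\le-2\varepsilon .$$

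*3. The choice of the vectors.* For $t=1,\dots,m$ we proceed as follows. Once $w_t$ is known, choose $a_{2t-1}$ and $a_{2t}$ in their subdomains, orthogonal to the earlier $a_j$ and to $w_1,\dots,w_t$. This imposes at most $2m-1$ linear conditions on each of them. Answer the query $w_t$ using (6.2) with the sum truncated after $j=2t$.

These answers are correct for the final function. Indeed, $a_j\perp w_t$ for all $j\ge2t-1$. At any point of $X(w_t)$, therefore, the $x_j$ with $j\ge2t-1$ vanish for all odd $j$ or for all even $j$. Each summand with $j\ge2t+1$ then has a factor $\theta$ that vanishes near this point.

Likewise, one of $x_{2m-1}$ and $x_{2m}$ vanishes at each point of $X(w_t)$. By part 2, $\|\nabla J\|\ge2\varepsilon$ there. ∎

For fixed $\eta$ and $\sigma_0=2L$, Theorems 5.4 and 5.6 match this bound up to a constant factor and the additive terms in Theorem 5.6.

## 7. Conclusions

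Applying the local solves as a corrector retains the convergence theorem of [13] and gives optimal dimension-free bounds on the number of global steps. These bounds depend on the coupling of the subdomains and on the curvature of the graph of the gradient. They need no upper bound on the Hessian.

The analysis has three limitations. The sweeps use a non-overlapping partition. Non-linearities that straddle an interface do enter the constant $L$. Theorems 5.6 and 5.7 assume exact solutions of the quadratic subproblems and a lower bound on the Hessian.
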